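\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{A direct argument for noise-adjusted network turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two estimated networks can differ because links have changed or because links have been misclassified. Amed and Banerjee (2026) proposed a correction to the observed number of changes. They showed that it is unbiased at the true error rates, found its bias at other rates, and proved consistency in sparse networks when the rates are estimated. We give a self-contained derivation of all three results, with a simpler proof of consistency. The numerator of the correction is an affine function of three counts, each with variance at most its mean. Replacing the counts by their means gives consistency directly, with no comparison between the corrections at the true and the estimated rates. The same step shows that, among consistent estimators of the rates, accuracy \(o_{\Pp}(p^{-1})\) for the false-positive probability is necessary as well as sufficient on \(p\) nodes. It also allows weak dependence between the periods.
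\end{abstract}

\section{Introduction}

The number of links gained or lost between two dates is a common measure of change in an economic network. When both networks are inferred from data, this count mixes real change with classification error. The difficulty is greatest in sparse networks, where \(O(p)\) links among \(p\) nodes leave roughly \(p^2/2\) opportunities for a false positive.

Corrections for misclassification have a long history. \citet{rogan1978} adjust a prevalence for known sensitivity and specificity, while \citet{abowd1985} and \citet{poterba1986} adjust flows between labor-market states. For networks, \citet{balachandran2017} study the effect of rare errors on subgraph counts. \citet{chang2022} construct moment estimators of subgraph densities from products of recentered edge indicators, and \citet{macdonald2026} extend that approach to evolving networks. The closest work is \citet{amed2026}, whose model and estimator we adopt. Their Propositions~1 and~2 give the mean of adjusted turnover at correct and incorrect rates, and their Corollary~1 gives consistency with estimated rates in sparse networks. We prove all three statements under the same numbering.

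The only earlier proof of consistency that we know is theirs, and it has two stages. The first treats the correction at the true rates, bounding the variance separately for persistent nonedges and for the remaining edges. The second transfers the conclusion to estimated rates. This requires an exact expansion of the difference between two ratios, together with stochastic bounds on the two statistics that appear in its coefficients.

We work at the estimated rates from the start. The only term of order \(p^2\) that the correction subtracts is a function of the rates alone, so it cancels when the numerator is centered, whatever rates are used. What remains is a combination of three centered counts with bounded coefficients. One inequality, that such a count has variance at most its mean, then replaces the case analysis, and the transfer stage is not needed. The result is an expansion of the error that also gives the converse to the calibration condition.

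The ingredients are standard. The product form in Section~2 is that of \citet{chang2022}, applied to one edge in two periods, and is a rescaling of the summand used by \citet{amed2026}. Replacing counts by their means is the usual argument for moment estimators, and \citet{chang2022} note that it needs only variance bounds. The original proofs of the two mean formulas are already brief, and ours rest on the same bilinearity. The simplification lies in the proof of consistency.

\section{Turnover under known error rates}

Let \(G_1,G_2\) be fixed undirected graphs on the same \(p\) nodes. If they are random, all statements are conditional on them. Index the \(m=\binom p2\) possible edges by \(e\), and write \(A_{ke},\widehat A_{ke}\in\{0,1\}\) for the true and estimated states of \(e\) in period \(k\). The error model is
\[
\Ee\widehat A_{ke}=q+dA_{ke},\qquad d=s-q\neq0,
\]
where \(s\in[0,1]\) is the sensitivity and \(q\in[0,1]\) is the false-positive probability. Put
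\[
T=\sum_e|A_{1e}-A_{2e}|,\qquad
L=\sum_e(A_{1e}+A_{2e}),\qquad
\Gamma=\sum_e\Cov(\widehat A_{1e},\widehat A_{2e}).
\]
The target is the latent turnover \(T\), which satisfies \(0\le T\le L\). Let \(N_{00}\) and \(N_{11}\) count the edges absent from both graphs and present in both, respectively.

The data enter through three counts, the observed turnover \(\widehat T=\sum_e|\widehat A_{1e}-\widehat A_{2e}|\) and the graph sizes \(\widehat M_k=\sum_e\widehat A_{ke}\), \(k=1,2\). Write \(S=\widehat M_1+\widehat M_2\). For working values \(u,v\) of \(s,q\), the correction of \citet{amed2026} is
\begin{equation}\label{eq:correction}
\widetilde T(u,v)=\frac{F(u,v)}{(u-v)^2},\qquad
F(u,v)=\widehat T+(u+v-1)S-2uvm.
\end{equation}
The ratio requires \(u\neq v\), but the numerator \(F\) and its mean \(f(u,v)=\Ee F(u,v)\) are polynomials defined for all real \(u,v\).

To compute \(f\), let
\begin{equation}\label{eq:phi}
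\phi_{u,v}(x,y)=(x-v)(u-y)+(u-x)(y-v)=(u+v)(x+y)-2xy-2uv.
\end{equation}
For binary \(x,y\) we have \(|x-y|=x+y-2xy\), so \(F(u,v)=\sum_e\phi_{u,v}(\widehat A_{1e},\widehat A_{2e})\). The only term of \eqref{eq:phi} that is not affine in \((x,y)\) is \(-2xy\). Therefore
\begin{equation}\label{eq:mean}
f(u,v)=\sum_e\phi_{u,v}(q+dA_{1e},\,q+dA_{2e})-2\Gamma.
\end{equation}
No independence has been used.

\begin{proposition}\label{prop:known}
Suppose \(\Gamma=0\), as holds when \(\widehat A_{1e}\) and \(\widehat A_{2e}\) are independent for each \(e\). Then \(\Ee\widetilde T(s,q)=T\), and
\[
\Ee\widehat T=2q(1-q)N_{00}+2s(1-s)N_{11}+\{s(1-q)+(1-s)q\}T.
\]
\end{proposition}

\begin{proof}
The arguments in \eqref{eq:mean} are \((q,q)\) for \(N_{00}\) edges, \((s,s)\) for \(N_{11}\) edges, and \((s,q)\) or \((q,s)\) for \(T\) edges. At these arguments \(\phi_{s,q}\) equals \(0\), \(0\) and \(d^2\), so \(f(s,q)=d^2T\). The second claim is \eqref{eq:mean} at \((u,v)=(1,0)\), because \(F(1,0)=\widehat T\).
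\end{proof}

\section{Working rates, dependence and consistency}

We first write the mean numerator so that each calibration error appears as a factor.

\begin{proposition}\label{prop:working}
For all real \(u,v\), and under any dependence among the estimated indicators,
\begin{equation}\label{eq:f}
f(u,v)=d^2T+d\{(u-s)+(v-q)\}L-2m(u-q)(v-q)-2\Gamma.
\end{equation}
Hence, if \(u\neq v\), \(a=(q-v)/(u-v)\) and \(b=d/(u-v)\), then
\begin{equation}\label{eq:bias}
\Ee\widetilde T(u,v)=b^2T+b(1-b-2a)L+2ma(1-a)-\frac{2\Gamma}{(u-v)^2}.
\end{equation}
\end{proposition}

\begin{proof}
The product form in \eqref{eq:phi} is unchanged when \(q\) is subtracted from all of \(x,y,u,v\). The summand in \eqref{eq:mean} is therefore
\[
d(u+v-2q)(A_{1e}+A_{2e})-2d^2A_{1e}A_{2e}-2(u-q)(v-q).
\]
As \(2\sum_eA_{1e}A_{2e}=L-T\), summation gives \eqref{eq:f}. Division by \((u-v)^2\) gives \eqref{eq:bias}, since \(1-a=(u-q)/(u-v)\) and \(1-b-2a=(u+v-s-q)/(u-v)\).
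\end{proof}

Now let \(p\to\infty\). The graphs and the rates \(s,q\) may vary with \(p\), which we suppress in the notation. The estimators \(\widehat s,\widehat q\) below may depend on the estimated graphs in any way, and \(\widetilde T(\widehat s,\widehat q)\) may be given any value when \(\widehat s=\widehat q\).

\begin{corollary}\label{cor:consistency}
Let \(L=O(p)\), \(q\to0\), \(\Gamma=o(p)\), and \(|d|\ge\epsilon\) for a fixed \(\epsilon>0\). Let the vectors \((\widehat A_{1e},\widehat A_{2e})\), indexed by \(e\), be pairwise independent. If \(\widehat s-s=o_{\Pp}(1)\) and \(\widehat q-q=o_{\Pp}(1)\), then
\begin{equation}\label{eq:expansion}
\frac{\widetilde T(\widehat s,\widehat q)-T}{p}
=-\{1+o_{\Pp}(1)\}\,\frac{p(\widehat q-q)}{d}+o_{\Pp}(1).
\end{equation}
In particular, the left side tends to zero in probability if and only if \(\widehat q-q=o_{\Pp}(p^{-1})\).
\end{corollary}

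\begin{proof}
A sum of pairwise independent indicators with means \(\pi_e\) has variance \(\sum_e\pi_e(1-\pi_e)\), which is at most its mean. The counts \(\widehat T,\widehat M_1,\widehat M_2\) are such sums and none exceeds \(S\), so each has variance at most \(\Ee S=2mq+dL=o(p^2)\). By Chebyshev's inequality, each is within \(o_{\Pp}(p)\) of its mean.

By \eqref{eq:correction}, the identity
\begin{equation}\label{eq:centered}
F(u,v)-f(u,v)=(\widehat T-\Ee\widehat T)+(u+v-1)(S-\Ee S)
\end{equation}
holds at every outcome for all \(u,v\) at once. We may therefore evaluate it at \((\widehat s,\widehat q)\), where its right side is \(o_{\Pp}(p)\). At that point the terms in \(L\) and \(\Gamma\) in \eqref{eq:f} are also \(o_{\Pp}(p)\), so
\[
F(\widehat s,\widehat q)=d^2T-2m(\widehat s-q)(\widehat q-q)+o_{\Pp}(p).
\]
Since \(|d|\ge\epsilon\), both \(\widehat s-q\) and \(\widehat s-\widehat q\) equal \(d\{1+o_{\Pp}(1)\}\), and in particular \(\Pp(\widehat s=\widehat q)\to0\). Dividing by \(p(\widehat s-\widehat q)^2\) and using \(T=O(p)\) and \(2m=p(p-1)\) gives \eqref{eq:expansion}. The last claim follows because \(\epsilon\le|d|\le1\).
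\end{proof}

Corollary~1 of \citet{amed2026} is the ``if'' direction under two stronger assumptions: mutual independence across edges, and independence across periods, which gives \(\Gamma=0\). The proof above uses only \eqref{eq:f} and Chebyshev's inequality. It does not use Proposition~\ref{prop:known} or any property of \(\widetilde T(s,q)\).

Their two \(p^{-1}\) thresholds for expectations follow from the same formulas. Suppose \(L=O(p)\) and \(\Gamma=0\). If \(q\to0\), the first term of \(\Ee\widehat T\) in Proposition~\ref{prop:known} is \(\{1+o(1)\}p^2q\), which is \(o(p)\) exactly when \(q=o(p^{-1})\). If \(|d|\ge\epsilon\) and \(\delta\to0\) is a nonrandom calibration error, \eqref{eq:f} gives
\[
\Ee\widetilde T(s,q+\delta)-T
=\frac{d\delta(2T+L-2m)-T\delta^2}{(d-\delta)^2}
=-\{1+o(1)\}\frac{p^2\delta}{d},
\]
which is \(o(p)\) exactly when \(\delta=o(p^{-1})\). Expansion \eqref{eq:expansion} extends this last threshold from the bias to the estimator itself, with both rates random.

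\section{Numerical illustration}

We evaluate the formulas in the design of \citet{amed2026}, which has \(p=100\), \(150\) links in each period, \(T=30\), \(s=0.95\), \(q=0.01\) and independent errors. Table~\ref{tab:terms} splits the mean numerator at \((u,v)=(s,q+\delta)\) into the terms of \eqref{eq:f}. The final column agrees with the exact means in their Table~2. The calibration term retained in \eqref{eq:expansion} is \(2m/L=33\) times as large in magnitude as the one discarded.

\begin{table}[!htbp]
\centering
\small
\caption{Components of the mean adjusted turnover}
\label{tab:terms}
\begin{tabular}{rrrrrr}
\toprule
\(v\) & \(d^2T\) & \(d\delta L\) & \(-2md\delta\) & \((d-\delta)^2\) & \(\Ee\widetilde T(s,v)\)\\
\midrule
0.008 & 26.508 & \(-0.564\) & 18.612 & 0.887364 & 50.212\\
0.009 & 26.508 & \(-0.282\) & 9.306 & 0.885481 & 40.127\\
0.010 & 26.508 & 0 & 0 & 0.883600 & 30.000\\
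0.011 & 26.508 & 0.282 & \(-9.306\) & 0.881721 & 19.829\\
0.012 & 26.508 & 0.564 & \(-18.612\) & 0.879844 & 9.615\\
\bottomrule
\end{tabular}
\begin{flushleft}
\footnotesize
Notes: Entries are computed from \eqref{eq:f} with \(m=4950\), \(L=300\) and \(d=0.94\). No simulation is involved.
\end{flushleft}
\end{table}

Bounding each variance by a mean loses little in this design. Here \(\Ee\widehat T=135.798\) and \(\Ee\widehat M_k=190.5\), so \eqref{eq:centered} and the triangle inequality for standard deviations give
\[
\{\Var\widetilde T(s,q)\}^{1/2}
\le\frac{\sqrt{135.798}+0.04\cdot2\sqrt{190.5}}{0.8836}<14.5.
\]
For comparison, \citet{amed2026} report a simulated root mean squared error of \(11.328\).

\section{Conclusion}

The numerator of noise-adjusted turnover is an explicit polynomial in the working rates plus a combination of three centered counts. The polynomial gives the exact mean of the correction. The centered counts are negligible relative to \(p\) because their variances are bounded by the expected total size of the two estimated graphs. These two facts recover the results of \citet{amed2026} in full. They also show that, in the setting of Corollary~\ref{cor:consistency}, the accuracy required of the estimated false-positive probability cannot be relaxed for this estimator.

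\end{document}
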